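\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}

\begin{document}
\title{Global Approximation Guarantees for an Exact Penalty Approach to $\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent
\textbf{Abstract.} We compare the points computed by the exact penalty approach of Kanzow and Wei{\ss} with the global minimum of the underlying $\ell_0$-regularized problem. For a convex quadratic objective and linear equations, we identify a penalty function from their class whose local minimization comes within a factor $O(\log n)$ of the global minimum for almost all sign patterns of the unregularized solution. The matrices and the magnitudes of that solution are arbitrary, and no condition number enters the factor. On the class of problems covered by this result, no polynomial-time method achieves a smaller order unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For long-only portfolios, where the signs are fixed, every second-order stationary point for a suitable penalty parameter is within a factor four of the best bound that global minima satisfy uniformly in the return vector. Both results rest on quantitative versions of exactness which need no constraint qualification.

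\medskip\noindent
\textbf{Keywords.} Sparse optimization; exact penalty function; global minima; second-order conditions; approximation algorithms

\medskip\noindent
\textbf{Mathematics Subject Classification.} 68W25, 90C20, 90C26, 90C60
\par}

\section{Introduction}

The subject of this paper is the program
\begin{equation}
\min_x\ F(x):=f(x)+\rho\norm{x}_0 \st Bx\in X, \tag{SPO}\label{SPO}
\end{equation}
where $f\colon\RR^n\to\RR$ is twice continuously differentiable, $B\in\RR^{m\times n}$, $X\subseteq\RR^m$ is closed, $\rho>0$, and $\norm{x}_0$ counts the nonzero entries of $x$. Local optimality means very little here: minimizing $f$ over the feasible points of \emph{any} coordinate subspace gives a local minimum. Global optimality, on the other hand, is out of reach even approximately. Suppose that $Ax=b$ has a solution with $k$ nonzero entries. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time method can always find a vector with a small residual and at most $2^{\log^{1-\delta}n}k$ nonzero entries, for any fixed $\delta>0$ \cite{FKT}.

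The known global guarantees fall into three groups: (a) bounds in terms of conditioning, (b) bounds for random signals, and (c) bounds in terms of an $\ell_1$-norm. Group (a) includes greedy and thresholding methods \cite{Nat,AS,VYG} and the local minima of folded concave penalties \cite{LW,LYLY}. Here the number of nonzero entries is inflated by a restricted condition number, or restricted strong convexity is assumed; see \cite{LMW} for the corresponding complexity barrier. The results in (b), such as \cite{CP}, take the signs and the support at random and also require an incoherent matrix. Group (c) contains the Frank--Wolfe method \cite{Cla} and sharper results on sparse approximation in convex hulls \cite{HOL,LS,RR}. These bound the error for a given sparsity, but do not compare it with the global minimum of the given instance.

Building on the complementarity formulation from \cite{Feng}, Kanzow and Wei{\ss} \cite{KW1,KW2} introduced a class of penalty functions for \eqref{SPO}, also for nonlinear constraints. The paper \cite{KW2} treats free variables and proves exactness for minima and for stationary points under constraint qualifications. These results say nothing about \emph{which} local minimum is found. Yet the experiments in \cite{KW2} judge the method by its objective values, among others against a global solver. This raises the question whether the approach has a global guarantee.

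We answer this question for quadratic programs. Let $z$ minimize a convex quadratic function $f$ subject to linear equations, and normalize $f(z)=0$. Fix the Hessian, the constraint matrix and the magnitudes $|z_i|$ in an arbitrary way. We choose one penalty function from the class in \cite{KW2}, set the penalty parameter to $2$, and descend from an explicit starting point to any point $\hat x$ that satisfies a second-order condition. Our main result, Theorem~\ref{thm:main}, states that
\[
F(\hat x)\le c\,\ln(2n/\delta)\,\min F
\]
for all but a fraction $\delta$ of the sign patterns of $z$, where $c$ is an absolute constant. Hence, for every matrix, the instances on which a logarithmic factor is hard to attain are confined to exceptional signs. For best subset selection with $k$ variables, we obtain an error within a factor $1+\varepsilon$ of the optimum with $O(\varepsilon^{-2}k\log n)$ variables. Theorem~\ref{thm:hard} shows that the order $\log n$ in the main result is optimal. For the unit simplex, where no signs can be varied, Theorem~\ref{thm:simplex} gives a worst-case guarantee that is optimal up to the factor four for every Hessian. To our knowledge, no guarantee of either kind was known for an $\ell_0$-penalty without assumptions on the matrix.

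Several ingredients have a history. Second-order conditions are used to control small entries in \cite{CXY,LYLY}, and \cite{SBA} adapts the concavity of a penalty to the diagonal of the Hessian. We adapt it to ridge leverage scores \cite{AM} instead. Without constraints, an upper bound of the same order as ours can be obtained in expectation by sampling the support from a determinantal process \cite{DKM}. Our lower bound on the global minimum uses the counting of subspaces that is familiar from model selection and rate-distortion theory \cite{BM,FRGR}. The new points are that the upper bound holds for the second-order points of an exact penalty function, and that the two bounds match up to a logarithm for all data.

Section~\ref{sec:back} collects facts on the penalty function and on random signs. Section~\ref{sec:exact} contains the quantitative exactness results. They are compared with the global minimum in Section~\ref{sec:global}. Portfolio problems are treated in Section~\ref{sec:port}, and Section~\ref{sec:final} lists some open questions.

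Notation: We write $x\circ y$ for the componentwise product, $|x|$ for the vector of absolute values, $\supp x$ for the support, $e$ for the vector of ones, $e_i$ for the unit vectors, and $t_+=\max\{t,0\}$. The symbol $\norm{\cdot}$ stands for the Euclidean and the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letters $c,c_0,c_1$ denote absolute constants. The case $m=0$ is allowed throughout.

\section{Mathematical Background}\label{sec:back}

\subsection{The Penalty Function}

The subproblem from \cite{KW2} reads
\begin{equation}
\min_{x,y}\ f(x)+\sum_{i=1}^n p_i(y_i)+\alpha|x|^Ty \st Bx\in X,\ y\ge0. \tag{Pen($\alpha$)}\label{Pen}
\end{equation}
Each $p_i$ may be any smooth convex function with a unique minimizer $s_i>0$ and $p_i(0)-p_i(s_i)=\rho$. We take
\[
p_i(y_i)=\rho\,(1-y_i/s_i)^2
\]
and will make use of the freedom to choose the numbers $s_i$.

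Put $\tau_i:=2\rho/(\alpha s_i)$. For fixed $x$, the unique minimizer in $y$ is given by $y_i(x)=s_i(1-|x_i|/\tau_i)_+$. Substituting it gives the reduced function
\[
P_\alpha(x):=f(x)+\sum_{i=1}^n\varphi_i(x_i),\qquad \varphi_i(t):=\rho-\rho\,(1-|t|/\tau_i)_+^2,
\]
in which $\varphi_i$ is a minimax concave penalty \cite{Zhang}. Since $y(\cdot)$ is continuous, the local minima of \eqref{Pen} are the pairs $(x,y(x))$ with $x$ a local minimum of $P_\alpha$ on the feasible set. The complementarity condition $x_iy_i(x)=0$ fails exactly on the set
\[
I_\alpha(x):=\{i \mid 0<|x_i|<\tau_i\}.
\]
The formula for $\varphi_i$ shows that
\begin{equation}\label{eq:phi}
0\le\varphi_i(t)\le\alpha s_i|t|\ \text{ for all } t,\qquad \varphi_i''(t)=-\frac{\alpha^2s_i^2}{2\rho}\ \text{ for } 0<|t|<\tau_i,
\end{equation}
and that
\begin{equation}\label{eq:gap}
P_\alpha(x)\le F(x)\le P_\alpha(x)+\rho\,|I_\alpha(x)|.
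\end{equation}

\subsection{Two Estimates for Random Signs}

Let $\xi$ be uniformly distributed on $\{-1,1\}^n$. The first estimate limits how much of a random vector can be captured by a few columns of an arbitrary matrix. Its proof uses a standard Gaussian linearization, cf.\ \cite{HKZ}.

\begin{lem}\label{lem:count}
Let $V,T\in\RR^{r\times n}$, let $\kappa>0$ satisfy $\norm{T}^2\le\kappa$, and let $\eta\in(0,1]$. Then there is a random variable $Y\ge0$ with $\EE\exp(Y)\le\exp(\eta n)$ such that
\[
\norm{T\xi}^2\le\norm{Vx-T\xi}^2+4\kappa\big(\norm{x}_0\ln(\sqrt2/\eta)+Y\big)\qquad\forall x\in\RR^n.
\]
\end{lem}

\begin{proof}
For an index set $S$, let $\Pi_S$ be the orthogonal projection onto the span of the corresponding columns of $V$. Let $g$ be an independent standard Gaussian vector. Since $\EE\exp(u^T\xi)\le\exp(\norm{u}^2/2)$ for all $u$, we have
\[
\EE\exp\Big(\frac{\norm{\Pi_ST\xi}^2}{4\kappa}\Big)
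=\EE\exp\Big(\frac{g^T\Pi_ST\xi}{\sqrt{2\kappa}}\Big)
\le\EE\exp\Big(\frac{\norm{\Pi_Sg}^2}{4}\Big)\le2^{|S|/2}.
\]
Define
\[
Y:=\max_S\Big\{\frac{\norm{\Pi_ST\xi}^2}{4\kappa}-|S|\ln(\sqrt2/\eta)\Big\}.
\]
The choice $S=\emptyset$ gives $Y\ge0$, and $\EE\exp(Y)\le\sum_S\eta^{|S|}\le\exp(\eta n)$. Finally, for $S=\supp x$, we have $\norm{Vx-T\xi}^2\ge\norm{T\xi}^2-\norm{\Pi_ST\xi}^2$.
\end{proof}

\begin{lem}\label{lem:HW}
Let $\norm{T}\le1$, $D:=\norm{T}_F^2>0$ and $t>0$. With probability at least $1-2\exp(-t)$, it holds that $\big|\norm{T\xi}^2-D\big|\le D/2+c_0t$.
\end{lem}

\begin{proof}
The Hanson--Wright inequality \cite[Thm.~1.1]{RV} states that the event $|\xi^TW\xi-\tr W|>u$ has probability at most $2\exp(-c\min\{u^2/\norm{W}_F^2,\,u/\norm{W}\})$. For $W=T^TT$, we have $\norm{W}\le1$ and $\norm{W}_F^2\le\tr W=D$. If $u=D/2+2t/c$, the minimum is therefore at least $u/2\ge t/c$.
\end{proof}

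\section{Quantitative Exactness of the Penalty Approach}\label{sec:exact}

In this section, neither $f$ nor $X$ has to be convex unless stated otherwise. We assume that there is a matrix $A\in\RR^{l\times n}$ with
\begin{equation}\label{eq:curv}
\nabla^2f(x)\preceq A^TA\qquad\text{for all feasible } x.
\end{equation}
We first specify the points to which our results apply.

\begin{defn}\label{def:so}
A feasible $x$ is called a \emph{second-order point} of $P_\alpha$ if
\begin{equation}\label{eq:so}
\norm{Ad}^2\ge\frac{\alpha^2}{2\rho}\sum_{i=1}^ns_i^2d_i^2\qquad\text{for all } d \text{ with } Bd=0,\ \supp d\subseteq I_\alpha(x).
\end{equation}
\end{defn}

Such points are easy to compute by the reduction argument from the proof of Carath\'eodory's theorem.

\begin{lem}\label{lem:walk}
\begin{itemize}
\item[(a)] Every local minimum of $P_\alpha$ on the feasible set is a second-order point.
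\item[(b)] From any feasible $w$, one reaches a second-order point $x$ with $P_\alpha(x)\le P_\alpha(w)$ in at most $n$ steps. Each step consists of a semidefiniteness test and two evaluations of $P_\alpha$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $d$ violates \eqref{eq:so} at $x$. All points $x+td$ are feasible. Let $(t_-,t_+)$ be the largest interval around $0$ on which $I_\alpha(x+td)=I_\alpha(x)$. It is bounded since $d\neq0$. By \eqref{eq:phi} and \eqref{eq:curv}, the function $t\mapsto P_\alpha(x+td)$ is strictly concave on this interval, which proves (a). At one of the two endpoints, its value is smaller than $P_\alpha(x)$, and the set $I_\alpha$ there is a proper subset of $I_\alpha(x)$. Repeating this step proves (b).
\end{proof}

We next choose the numbers $s_i$. Assume that $B$ has full row rank and that the matrix $C$ below has no zero column. For a vector $a$ with positive entries, define
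\begin{equation}\label{eq:G}
C:=\begin{pmatrix}A\\B\end{pmatrix},\quad J:=\begin{pmatrix}I_l&0\\0&0\end{pmatrix},\quad G:=C\diag(a)^2C^T+J,\quad M:=C^TG^{-1}C.
\end{equation}
The matrix $G$ is positive definite. Indeed, $v^TGv=0$ for $v=(v^1,v^2)$ first gives $v^1=0$ and then $\diag(a)B^Tv^2=0$, so that $v^2=0$. We set
\begin{equation}\label{eq:s}
s_i:=\sqrt{\rho M_{ii}},\qquad D:=\sum_{i=1}^na_i^2M_{ii}.
\end{equation}
For $m=0$, the numbers $a_i^2M_{ii}$ are the ridge leverage scores of the columns of $A\diag(a)$, and $D$ is the corresponding effective dimension.

\begin{lem}\label{lem:K}
Let $K$ be the leading $l\times l$ block of $G^{-1}$, and let $T:=G^{-1/2}C\diag(a)$. Then:
\begin{itemize}
\item[(a)] $\norm{T}\le1$ and $\norm{T}_F^2=D\le n$.
\item[(b)] $0\preceq K\preceq I$ and $\tr(I-K)=D-m$.
\item[(c)] If $Bd=0$, then $d^TMd=(Ad)^TK(Ad)\le\norm{Ad}^2$.
\end{itemize}
\end{lem}

\begin{proof}
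By \eqref{eq:G}, we have $TT^T+G^{-1/2}JG^{-1/2}=I_{l+m}$, and both terms are positive semidefinite. Together with $T^TT=\diag(a)M\diag(a)$, this gives (a). The second term has the same nonzero eigenvalues as $K$. Hence $K\preceq I$ and $D+\tr K=l+m$, which is (b). For (c), note that $Cd=(Ad,0)$.
\end{proof}

The following result is the key to this section. It bounds the number of violated complementarity conditions at all second-order points, and the threshold for $\alpha$ does not depend on the data.

\begin{thm}\label{thm:exact}
Let $s$ be given by \eqref{eq:s} and let $\alpha>\sqrt2$. Then every second-order point $x$ of $P_\alpha$ satisfies
\[
|I_\alpha(x)|\le\frac{\alpha^2}{\alpha^2-2}\,D.
\]
\end{thm}

\begin{proof}
Write $S=I_\alpha(x)$, $N=|S|$, $\theta=\alpha^2/2$ and $\Gamma=\diag(M_{11},\dots,M_{nn})$. The subspace $U=\{d\mid Bd=0,\ \supp d\subseteq S\}$ has dimension $N'\ge N-m$. Condition \eqref{eq:so} says that $\norm{Ad}^2\ge\theta\,d^T\Gamma d$ on $U$.

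Choose a basis $d^1,\dots,d^{N'}$ of $U$ that is orthonormal with respect to $\Gamma$ and orthogonal with respect to $A^TA$. Then $\norm{Ad^j}^2\ge\theta$, and the vectors $v^j:=Ad^j/\norm{Ad^j}$ are orthonormal. Lemma~\ref{lem:K}(b),(c) yields
\[
\sum_j(d^j)^TMd^j\ge\theta\sum_j(v^j)^TKv^j\ge\theta\big(N'-\tr(I-K)\big)\ge\theta(N-D).
\]
On the other hand, the vectors $\Gamma^{1/2}d^j$ are orthonormal and supported in $S$, and $\Gamma^{-1/2}M\Gamma^{-1/2}$ is positive semidefinite with unit diagonal. The left-hand side is therefore at most $N$. Solving $N\ge\theta(N-D)$ for $N$ gives the claim.
\end{proof}

As a consequence, the penalty approach turns any point of small weighted Euclidean norm into a sparse one.

\begin{thm}\label{thm:descent}
Let $s$ be given by \eqref{eq:s} and let $w=a\circ u$ be feasible. Then every second-order point $x$ of $P_2$ with $P_2(x)\le P_2(w)$ satisfies
\[
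F(x)\le f(w)+\tfrac12\norm{u}^2+4\rho D.
\]
\end{thm}

\begin{proof}
By \eqref{eq:phi}, we have $\varphi_i(w_i)\le2s_ia_i|u_i|\le\frac12u_i^2+2\rho a_i^2M_{ii}$. Hence $P_2(w)\le f(w)+\frac12\norm{u}^2+2\rho D$. Theorem~\ref{thm:exact} gives $|I_2(x)|\le2D$, and \eqref{eq:gap} completes the proof.
\end{proof}

For convex problems, the condition on the function value can be dropped if a weighted $\ell_1$-term is added. The resulting function then has no bad local minima at all.

\begin{thm}\label{thm:all}
Let $f$ and $X$ be convex and let $s$ be given by \eqref{eq:s}. Then every local minimum $x$ of $P_2(x)+s^T|x|$ on the feasible set satisfies
\[
F(x)\le f(w)+\tfrac12\norm{u}^2+\tfrac{13}2\rho D\qquad\text{for all feasible } w=a\circ u.
\]
\end{thm}

\begin{proof}
Up to a constant, the convex function $x'\mapsto f(x')+(s+2y(x))^T|x'|$ majorizes the objective, with equality at $x$. Hence $x$ minimizes it globally on the feasible set. Since $0\le y(x)\le s$, we get
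\[
f(x)+s^T|x|\le f(w)+3s^T|w|\le f(w)+\tfrac12\norm{u}^2+\tfrac92\rho D.
\]
Each $i\in\supp x\setminus I_2(x)$ has $s_i|x_i|\ge s_i\tau_i=\rho$, so $\rho\norm{x}_0\le s^T|x|+\rho|I_2(x)|$. The added term is linear on the segment in the proof of Lemma~\ref{lem:walk}. Thus $x$ is a second-order point of $P_2$, and $|I_2(x)|\le2D$.
\end{proof}

\section{Comparison with the Global Minimum}\label{sec:global}

\subsection{Problem Formulation and Method}

Let $z\neq0$, $I:=\supp z$ and $I_0:=\{i\mid z_i=0\}$. We consider
\begin{equation}
\min_x\ F(x)=\underbrace{\tfrac12\norm{A(x-z)}^2}_{=f(x)}+\rho\norm{x}_0\st Bx=Bz,\ x_{I_0}\in X_0, \tag{QP}\label{QP}
\end{equation}
where $X_0$ is any closed set containing the origin, and we denote the infimum by $F^*$. Every convex quadratic function that is minimized at $z$ over an affine set has this form on that set, up to an additive constant. Examples are sparse least squares, the portfolio model with short sales from \cite{KW2}, and the quadratic model for pruning a network \cite{HS}. The set $X_0$ allows further restrictions, such as sign constraints, on the variables that vanish at $z$. It is absent if $z$ has no zero entry.

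We assume that the columns of $C$ indexed by $I$ are nonzero, since the variable is irrelevant otherwise. We also assume that the columns of $B$ indexed by $I$ form a matrix of full row rank. This is no restriction, as deleting rows that are redundant on $I$ does not affect the computations on $I$ and only enlarges the set of competing points. The quantities in \eqref{eq:G} are then well defined for any $a\ge0$ with support $I$, and Lemma~\ref{lem:K} holds with the same proof. Deleting the columns in $I_0$ does not change $G$, $D$, or the numbers $s_i$ with $i\in I$.

\begin{algo}\label{algo}
Let $\lambda>0$ be given.
\begin{enumerate}
\item Set $a:=|z|/\sqrt\lambda$ and compute $M$ and $s$ from \eqref{eq:G} and \eqref{eq:s}.
\item Set $w:=\diag(a)^2Mz$, and fix the variables in $I_0$ to zero.
\item In the remaining variables, compute any second-order point $\hat x$ of $P_2$ with $P_2(\hat x)\le P_2(w)$.
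\item If the origin is feasible and $F(0)<F(\hat x)$, replace $\hat x$ by $0$.
\end{enumerate}
\end{algo}

Step 3 can be carried out by Lemma~\ref{lem:walk}(b), possibly after running any descent method. If desired, a final minimization of $f$ on the support of $\hat x$ gives a local minimum of \eqref{QP} without increasing $F$.

Both the value of $\hat x$ and the global minimum will be compared with
\[
q:=\tfrac12z^TMz.
\]

\begin{lem}\label{lem:upper}
The vector $w$ is feasible, and $F(\hat x)\le q+4\rho D$.
\end{lem}

\begin{proof}
Put $v:=G^{-1}Cz$ and $u:=\diag(a)C^Tv$, so that $w=a\circ u$. Then $Cw=(G-J)v=Cz-Jv$. This means $Bw=Bz$ and $\norm{A(w-z)}^2=v^TJv$. Moreover, $w_{I_0}=0$ and $\norm{u}^2=v^T(G-J)v$. Hence $f(w)+\frac12\norm{u}^2=\frac12v^TGv=q$, and Theorem~\ref{thm:descent} applies.
\end{proof}

\subsection{The Approximation Guarantee}

From now on, $A$, $B$, $X_0$, $\rho$ and the vector $|z|$ are fixed, while
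\[
z=|z|\circ\xi\qquad\text{with $\xi$ uniformly distributed on }\{-1,1\}^n.
\]
Note that $a$, $M$ and $D>0$ do not depend on $\xi$. The next result bounds the objective from below at all feasible points simultaneously.

\begin{lem}\label{lem:lower}
\begin{itemize}
\item[(a)] We have $\EE q=\lambda D/2$. For $t>0$, the estimate $|2q/\lambda-D|\le D/2+c_0t$ holds with probability at least $1-2\exp(-t)$.
\item[(b)] For each $\eta\in(0,1]$, there is a random variable $Y\ge0$ with $\EE\exp(Y)\le\exp(\eta n)$ such that every feasible $x$ satisfies
\[
q\le f(x)+2\lambda\min\{1,D\}\big(\norm{x}_0\ln(\sqrt2/\eta)+Y\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $V:=G^{-1/2}C$ and let $T$ be as in Lemma~\ref{lem:K}. Then $Vz=\sqrt\lambda\,T\xi$ and $2q=\lambda\norm{T\xi}^2$. Part (a) follows from Lemmas~\ref{lem:K}(a) and \ref{lem:HW}. For feasible $x$, Lemma~\ref{lem:K}(c) with $d=x-z$ gives
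\[
2f(x)\ge\norm{V(x-z)}^2=\lambda\,\norm{V(x/\sqrt\lambda)-T\xi}^2.
\]
Since $\norm{T}^2\le\min\{1,D\}$, part (b) follows from Lemma~\ref{lem:count}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let the data of \eqref{QP} be arbitrary, and let $\hat x$ be any output of Algorithm~\ref{algo} with $\lambda=\rho$. Put $L:=\ln\big(12n/\max\{1,D\}\big)$. Then:
\begin{itemize}
\item[(a)] It holds that
\[
\frac{\rho D}{8L}\le\EE F^*\le\EE F(\hat x)\le\frac92\rho D.
\]
In particular, $\EE F(\hat x)\le36\ln(12n)\,\EE F^*$.
\item[(b)] For $t\ge1$, with probability at least $1-3\exp(-t)$, all feasible $x$ satisfy
\[
F(\hat x)\le17f(x)+34\ln(2n)\,\rho\norm{x}_0+c_1\rho t.
\]
\item[(c)] For $\delta\in(0,1)$, we have $F(\hat x)\le c\ln(2n/\delta)\,F^*$ for all but a fraction $\delta$ of the sign patterns.
\end{itemize}
\end{thm}

\begin{proof}
(a): The upper bound follows from Lemmas~\ref{lem:upper} and \ref{lem:lower}(a). For the lower bound, apply Lemma~\ref{lem:lower}(b) with $\eta=\max\{1,D\}/(8n)$. Since $D\le n$, we have $\eta\le1$ and $L\ge1$. Moreover, $\ln(\sqrt2/\eta)\le L$. Taking the infimum over $x$ gives
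\[
q\le2LF^*+2\rho\min\{1,D\}\,Y.
\]
Jensen's inequality yields $\EE Y\le\eta n=\max\{1,D\}/8$. Taking expectations, we obtain $\rho D/2\le2L\,\EE F^*+\rho D/4$.

(b): Take $\eta=1/n$. By Markov's inequality, $Y\le t+1\le2t$ with probability at least $1-\exp(-t)$. By Lemma~\ref{lem:lower}(a), we have $\rho D\le4q+2c_0\rho t$ with probability at least $1-2\exp(-t)$. If both events occur, Lemmas~\ref{lem:upper} and \ref{lem:lower}(b) give
\[
F(\hat x)\le17q+8c_0\rho t\le17f(x)+34\ln(2n)\,\rho\norm{x}_0+(68+8c_0)\rho t.
\]

(c): Use (b) with $t=\ln(3/\delta)$. Every feasible $x\neq0$ has $F(x)\ge\rho$, and hence $F(\hat x)\le(34\ln(2n)+c_1t)F(x)$. The point $x=0$ is covered by Step 4.
\end{proof}

Part (a) also determines the expected global minimum up to a logarithm by the explicit number $\rho D$. The factor is constant if $D$ is proportional to $n$. Apart from Step 4, the proof uses $\hat x$ only through Lemma~\ref{lem:upper}. By Theorem~\ref{thm:all}, all statements therefore remain true, with other constants, if Step 3 returns an \emph{arbitrary} local minimum of $P_2(x)+s^T|x|$.

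A different choice of $\lambda$ and $\rho$ gives a guarantee for the cardinality constrained problem.

\begin{cor}\label{cor:subset}
Consider $f$ from \eqref{QP} without constraints, and let $n\ge2$, $k\ge1$ and $\varepsilon\in(0,1]$. Algorithm~\ref{algo} with suitable $\lambda$ and $\rho$, or else Gaussian elimination, yields a point $\hat x$ such that
\[
f(\hat x)\le(1+\varepsilon)\min_{\norm{x}_0\le k}f(x)\qquad\text{and}\qquad\norm{\hat x}_0\le c\,\varepsilon^{-2}k\ln(2n)
\]
with probability at least $1-3(2n)^{-k}$.
\end{cor}

\begin{proof}
Put $h:=k\ln(2n)\ge1$ and $D_0:=\max\{144,4c_0\}h/\varepsilon$. Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $A\diag(|z|)$. If $r\le D_0$, Gaussian elimination gives a solution of $Ax=Az$ with at most $r$ nonzero entries. Otherwise, since $D=\sum_j\sigma_j^2/(\sigma_j^2+\lambda)$, we can choose $\lambda$ such that $D=D_0$. We set $\rho:=\varepsilon\lambda/96$.

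Apply Lemma~\ref{lem:lower} with $t=h$ and $\eta=1/n$. With the stated probability, we have $\lambda D/8\le q\le\lambda D$ and $Y\le2h$. Every $x$ with $\norm{x}_0\le k$ then satisfies
\[
f(x)\ge q-6\lambda h\ge(1-\varepsilon/3)\,q,
\]
whereas $F(\hat x)\le q+4\rho D\le(1+\varepsilon/3)\,q$. The quotient of the two factors is at most $1+\varepsilon$. Finally, $\norm{\hat x}_0\le2q/\rho\le192D/\varepsilon$.
\end{proof}

\subsection{Optimality of the Logarithmic Factor}

For rational data, Algorithm~\ref{algo} can be run in polynomial time. The matrix $M$ and the vector $w$ are rational. We may replace each $s_i$ by a rational number in $[s_i,2s_i]$. This preserves Theorem~\ref{thm:exact} and changes the constant $4$ in Theorem~\ref{thm:descent} to $10$. Each of the at most $n$ steps in Lemma~\ref{lem:walk}(b) then applies an affine map whose coefficients have polynomial size.

No polynomial-time method improves Theorem~\ref{thm:main}(a) by more than a constant. To see this, we use the result of Dinur and Steurer \cite{DS}: for every fixed $\beta<1$, it is NP-hard to approximate the minimum set cover within the factor $\beta\ln\nu$, where $\nu$ is the size of the instance.

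\begin{thm}\label{thm:hard}
Suppose that a randomized polynomial-time algorithm returns a feasible point $\hat x$ with $\EE F(\hat x)\le\frac1{20}\ln(n)\,\EE F^*$ for all problems \eqref{QP} with rational data, a polyhedral set $X_0$ and sufficiently large $n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}

\begin{proof}
Take a set cover instance of large size $\nu$ and an integer $1\le k\le\nu$. Put $b:=\lfloor\log_2\nu\rfloor$. The variable $x$ consists of vectors $u^1,\dots,u^k\in\RR^b$, of a number $v_{j\sigma}$ for each $j\le k$ and $\sigma\in\{-1,1\}^b$, and of a number $\omega_S$ for each set $S$ of the instance. Thus $\nu/2\le n\le3\nu^2$. Let $|z|$ equal one in the $u$-variables and zero elsewhere, and let $\xi^j$ be the sign vector of the $j$-th block. Choose $m=0$, $\rho=1/2$ and
\[
f(x)=\frac12\sum_{j=1}^k\Big\lVert u^j-\xi^j+\sum_\sigma v_{j\sigma}\sigma\Big\rVert^2.
\]
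The set $X_0$ is given by $v\ge0$, $\omega\ge0$ and
\[
\sum_{S\ni i}\omega_S\ge\sum_{j,\sigma}v_{j\sigma}\qquad\text{for every element } i.
\]

Let $k$ be the size of a minimum cover. Set $v_{j\xi^j}=1$ for all $j$, set $\omega_S=k$ on this cover, and let all other variables vanish. This shows $F^*\le k$ for every sign pattern. By Markov's inequality, with probability at least $1/2$, the algorithm returns a point with
\[
2F(\hat x)\le\tfrac15k\ln(3\nu^2)<\tfrac12k\ln\nu\le kb.
\]
A point with $v=0$ has $2F\ge kb$, because each $u$-variable contributes at least one. Hence $\hat v\neq0$, and the constraints force $\supp\hat\omega$ to be a cover. Its size is at most $2F(\hat x)<\frac12k\ln\nu$. Trying all values of $k$ and keeping the smallest cover found gives a randomized $\frac12\ln\nu$-approximation for set cover.
\end{proof}

\section{Sparse Portfolio Optimization}\label{sec:port}

\subsection{Problem Formulation}

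Without short sales, the feasible set is the simplex $\Sigma:=\{x\ge0\mid e^Tx=1\}$. As pointed out in \cite{KW2}, the $\ell_1$-norm is constant there and cannot promote sparsity. The signs are now fixed, so we turn to a worst-case analysis.

Fix a covariance matrix $Q=A^TA$. For a return vector $\mu$, let $f_\mu(x):=\frac12x^TQx-\mu^Tx$, and define
\[
\Omega:=\sup_{\mu\in\RR^n}\Big\{\min_{x\in\Sigma}\big(f_\mu(x)+\rho\norm{x}_0\big)-\min_{x\in\Sigma}f_\mu(x)\Big\}.
\]
Clearly, $\rho\le\Omega\le\rho n$. By definition, not even a global solver can guarantee an excess over $\min_\Sigma f_\mu$ of less than $\Omega$ for all return vectors. The sampling bound from group (c) in the introduction gives
\begin{equation}\label{eq:maurey}
\Omega\le\min_{j\in\mathbb{N}}\Big\{\frac{\max_iQ_{ii}}{2j}+\rho j\Big\},
\end{equation}
but $\Omega$ can be much smaller. For instance, $\Omega\le\rho(\operatorname{rank}Q+1)$, however large the entries of $Q$ are.

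We use the plain penalty function with $s=e$, and Definition~\ref{def:so} with $B=e^T$. Lemma~\ref{lem:walk} remains valid on $\Sigma$, since no entry changes its sign along the segments in its proof. On $\Sigma$, the function $P_\alpha$ is continuously differentiable, with one-sided derivatives at zero. We call $x$ \emph{stationary} if $\nabla P_\alpha(x)^T(x'-x)\ge0$ for all $x'\in\Sigma$.

\subsection{A Worst-Case Optimal Guarantee}

The following result holds for all local minima, regardless of the starting point.

\begin{thm}\label{thm:simplex}
Let $f$ be convex with $\nabla^2f\preceq Q$, and let $\alpha\ge2\Omega$. Then every stationary second-order point $x$ of $P_\alpha$ on $\Sigma$ satisfies
\[
F(x)\le\min_\Sigma f+\tfrac32\alpha+\Omega.
\]
In particular, $F(x)\le\min_\Sigma f+4\Omega$ for $\alpha=2\Omega$.
\end{thm}

\begin{proof}
Let $x'$ minimize $f$ on $\Sigma$. Convexity, stationarity and $0\le\varphi_i'\le\alpha$ give
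\[
f(x)-f(x')\le\nabla f(x)^T(x-x')\le\sum_i\varphi_i'(x_i)(x_i'-x_i)\le\alpha.
\]
At most $\alpha/(2\rho)$ entries of $x$ reach the threshold $\tau_i=2\rho/\alpha$, and they contribute at most $\alpha/2$ to $\rho\norm{x}_0$. With $S:=I_\alpha(x)$ and $N:=|S|$, it remains to show that $\rho N\le\Omega$.

We may assume $N\ge1$. Let $z$ have the entries $1/N$ on $S$ and zero elsewhere, and take $\mu=Qz-t\sum_{i\notin S}e_i$ with $t>0$. Up to a constant, we have
\[
f_\mu(\cdot)=\tfrac12\norm{A(\cdot-z)}^2+t\sum_{i\notin S}e_i^T(\cdot),
\]
and the minimum of the right-hand side on $\Sigma$ is zero. By the definition of $\Omega$, there is $x^t\in\Sigma$ with
\[
\tfrac12\norm{A(x^t-z)}^2+t\sum_{i\notin S}x_i^t+\rho\norm{x^t}_0\le\Omega.
\]
Let $\bar x$ be an accumulation point for $t\to\infty$, and put $j:=\norm{\bar x}_0$. Then $\supp\bar x\subseteq S$, and lower semicontinuity gives $\frac12\norm{A(\bar x-z)}^2+\rho j\le\Omega$.

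The direction $d=\bar x-z$ is admissible in \eqref{eq:so}, and $\norm{d}^2=\norm{\bar x}^2-1/N\ge1/j-1/N$. Since $\alpha\ge2\Omega$, we obtain
\[
\Omega\ge\frac{\Omega^2}{\rho}\Big(\frac1j-\frac1N\Big)+\rho j\ge2\Omega-\frac{\Omega^2}{\rho N}.
\]
This is equivalent to $\rho N\le\Omega$.
\end{proof}

The number $\Omega$ need not be known. It suffices to double the penalty parameter, as in the portfolio experiments of \cite{KW2}, and to keep the best iterate.

\begin{cor}
Let $f$ be as in Theorem~\ref{thm:simplex}. For $j=0,\dots,\lceil\log_2n\rceil$, let $x^j$ be any stationary second-order point of $P_{\alpha_j}$ on $\Sigma$, where $\alpha_j=2^{j+1}\rho$. Then $\min_jF(x^j)\le\min_\Sigma f+7\Omega$.
\end{cor}

\begin{proof}
Since $\rho\le\Omega\le\rho n$, one of the parameters lies in $[2\Omega,4\Omega]$.
\end{proof}

Both features of Theorem~\ref{thm:simplex} are needed. For $f(x)=\frac12\norm{x}^2$, the point $e/n$ is stationary for every $\alpha$ and has $n$ nonzero entries, while $\Omega$ is bounded independently of $n$ by \eqref{eq:maurey}. So the second-order condition cannot be omitted. For $f(x)=\alpha x_1/2$ with $\alpha>2\rho$ and $n\ge2$, the vertex $e_1$ is a strict local minimum of $P_\alpha$ with $f(e_1)=\min_\Sigma f+\alpha/2$. So the bound has to grow linearly with $\alpha$.

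\section{Final Remarks}\label{sec:final}

The exactness results in \cite{KW2} concern large penalty parameters. The results above show that the global quality of the solution can be secured earlier, at a moderate parameter where a controlled number of complementarity conditions is still violated. The two stages can be combined. By \eqref{eq:gap}, any complementary point that is reached from $\hat x$ by descent on $P_\alpha$, for any $\alpha$, has an objective value of at most $F(\hat x)$.

Some questions remain open. Our analysis covers constraints of the form $Bx\in X$ and the simplex, but not the nonlinear constraints allowed in \cite{KW2}. The reduction in Theorem~\ref{thm:hard} uses inequality constraints on variables that vanish at $z$, and we do not know whether the order $\log n$ is also optimal without them. Finally, we have neither optimized the constants nor tested the choice \eqref{eq:s} numerically.

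\end{document}
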